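\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\gap}{\operatorname{gap}}

\title{Counting the Cones of the Gap Fan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The gap fan of Ho\c{s}ten and Sturmfels cuts each Gr\"obner cone of an
integer matrix into regions on which the integer programming gap is
linear in the cost. For matrices with finite fibers and a fixed number
$n$ of columns, we bound the number of regions in one Gr\"obner cone by a
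polynomial in the bit size. We show that the least possible degree of
such a bound is $2^{\Theta(n)}$. The lower bound is unconditional and
comes from knapsack problems.
\end{abstract}

\section{Introduction}

An integer $d\times n$ matrix $A$ defines a family of integer programs
\begin{equation}\label{ip}
{\rm Minimize}\quad c\cdot u\quad\hbox{subject to}\quad Au=b,\ \ u\in\nn^n .
\end{equation}
Let $m$ be the rank of the lattice $\LL=\ker(A)\cap\zz^n$. We assume
throughout that $\LL\cap\nn^n=\{0\}$, so that the feasible sets, or
\emph{fibers}, are finite. The \emph{integer programming gap}
$\gap_A(c)$ is the largest difference, over all feasible $b$, between the
optimal value of (\ref{ip}) and that of its linear relaxation.

Ho\c{s}ten and Sturmfels \cite[\S 5]{HS} studied how the gap depends on
$c$. The \emph{Gr\"obner fan} of $A$ groups together the cost vectors
that have the same optimal solutions for every $b$; see \cite{ST}. On each
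closed maximal cone $\KK$ of this fan, $\gap_A$ is a maximum of linear
forms, one for each irreducible component of the monomial ideal of
non-optimal points \cite[Theorem 5.1]{HS}. The domains of linearity in the
various $\KK$ are the maximal cones of the \emph{gap fan}. Let $\nu(A)$
be the largest number of them in a single $\KK$.

In the example worked out in \cite{HS} one has $\nu(A)=2$. The general
bound supplied by that paper is the number of irreducible components,
which can be exponential in the bit size in fixed dimension
(cf.\ \cite[Example 2.5]{HS}). We determine how far this bound can be
lowered. Let $\Delta$ be the maximum of $2$ and the absolute values of
the minors of $A$, of all sizes.

\begin{thm}\label{upper}
There is a constant $C_n$, depending only on $n$, such that every matrix
$A$ as above satisfies
$$\nu(A)\ \le\ C_n\,(\log\Delta)^{(n+2)^2\,2^{m+1}} .$$
\end{thm}

Our main construction shows that an exponential degree is necessary, even
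for a \emph{knapsack}, that is, a single row of positive integers.

\begin{thm}\label{lower}
There are absolute constants $n_0,N_0,C_0$ with the following property.
For all integers $k\ge1$ and $N\ge\max(N_0,K^2)$, where $K=2^k$, there is
a knapsack $A$ with at most $4k+n_0$ entries such that
$$\log\Delta\ \le\ C_0K^4N\log N\qquad\hbox{and}\qquad
\nu(A)\ \ge\ N^{K/2}-2 .$$
\end{thm}

Let $e(n)$ be the infimum of all $e$ such that $\nu(A)=O((\log\Delta)^e)$
for the matrices with at most $n$ columns. Letting $N$ tend to infinity
in Theorem \ref{lower}, and using $m\le n-1$ in Theorem \ref{upper}, we
find that $e(n)=2^{\Theta(n)}$.

\begin{cor}
For all large $n$ we have $\,2^{n/4-O(1)}\le e(n)\le (n+2)^2\,2^n$.
\end{cor}

The closest earlier results concern one right-hand side at a time. The
linear pieces of the optimal value of (\ref{ip}) then correspond to the
vertices of an integer hull. Their number is bounded by a polynomial in
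the bit size whose degree is linear in $n$ \cite{HL,CHKM}, and linear
degree is attained \cite{BHL}. So the passage to the worst right-hand
side raises the degree from linear to exponential.

Work on the gap since \cite{HS} has treated its computation
\cite{ES,Al} and its size \cite{Su,AHO} for a fixed cost. We know of no
earlier estimate of $\nu(A)$ beyond the count of components. A polynomial
bound of higher degree could presumably be extracted from the partition
theorems in \cite{Ka,ES}, which we do not use.

Section 2 derives Theorem \ref{upper} from a counting theorem for cosets
of a lattice. Section 3 constructs knapsacks whose gap function follows
the support function of a planar point set. In Section 4 we deduce
Theorem \ref{lower} and the following universality statement.

\begin{thm}\label{universal}
Let $f:[0,1]\to\rr$ be a maximum of finitely many affine functions with
rational coefficients. There are a knapsack $A$ with at most $n_0+4$
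entries and an affine map $c$ from $[0,1]$ into one Gr\"obner cone of $A$
such that $\gap_A(c(\lambda))-f(\lambda)$ is an affine function of
$\lambda$.
\end{thm}

The knapsack $A=[\,3\ \ 4\ \ 5\,]$ illustrates the definitions. After
adding a multiple of $A$ to $c$ we may assume $c_1=0$. The inequalities
$c_3\le2c_2$ and $c_2\le2c_3$ define a maximal Gr\"obner cone, with
Gr\"obner basis
$$\bigl\{\,\underline{y^2}-xz,\ \ \underline{yz}-x^3,\ \
\underline{z^2}-x^2y\,\bigr\}.$$
The optimal points are $(j,0,0)$, $(j,1,0)$ and $(j,0,1)$ for $j\in\nn$,
and every linear relaxation has value zero. Hence
$\gap_A(c)=\max(c_2,c_3)$ on this cone, and the gap fan cuts it in two.

\section{A counting theorem for lattice cosets}

Inequalities and absolute values of vectors are taken coordinatewise, and
a vector is \emph{positive} if all its coordinates are. In this section
all implied constants depend only on the ambient dimension. Let
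$\Lambda\subset\zz^p$ be a lattice of rank $m$, and put
$\kappa=2^{m+1}+1$. For an ordered pair $(u,u')$ of points we write
$$u_k\ =\ u+k(u-u').$$

\begin{thm}\label{count}
Let $\Omega\ge2$, and let $V\subset\zz^p$ be a finite set such that
\begin{itemize}
\item[\rm(a)] for $u\in V$, the coset $u+\Lambda$ contains no positive
vector;
\item[\rm(b)] for distinct $u,u'\in V$ and $k=1,\ldots,\kappa$, the coset
$u_k+\Lambda$ contains a positive vector, and all its positive vectors
lie in $[1,\Omega]^p$.
\end{itemize}
Then $|V|=O\bigl((\log\Omega)^{p(p+1)2^{m+1}}\bigr)$.
\end{thm}

We shall build a $V\times V$ matrix of small rank whose diagonal is zero
and whose other entries are small positive integers. The size of $V$ is
then bounded by the polynomial method for sets with few distances
\cite{Ko}. The entries are controlled by the parity argument behind
Doignon's theorem \cite{Do}. The first step is to find, roughly above any
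given point, a point that is maximal up to constant factors.

\begin{lemma}\label{dominate}
For all integers $p\ge1$ and $\gamma\ge4$ there is a constant $C$ with
the following property. Let $X\subset\zz^p$ be the set of positive
vectors in a coset of a lattice $\Lambda\subset\zz^p$, and suppose that
$X$ is finite. For each $y\in X$ there is an $x\in X$ with $y\le Cx$ such
that every $z\in X$ with $z\ge x/\gamma$ satisfies $z\le Cx$.
\end{lemma}

\begin{proof}
For $w\in X$ let $W_j(w)$ be the real span of
$\{g\in\Lambda:|g|\le\gamma^jw\}$. Let $d_j$ be the maximum of
$\dim W_j(w)$ over all $w\in X$ with $w\ge\gamma^{-j}y$. Then
$0\le d_0\le d_1\le\cdots\le p$, so $d_j=d_{j+2}$ for some $j\le2p$. Fix
a point $w$ attaining $d_j$ and put $W=W_j(w)$. If $z\in X$ and
$z\ge w/\gamma^2$, then $z\ge\gamma^{-j-2}y$, and $W_{j+2}(z)$ contains
both $W$ and $z-w$. Comparing dimensions, we get
\begin{equation}\label{inW}
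z-w\in W\quad\hbox{for all } z\in X\hbox{ with } z\ge w/\gamma^2 .
\end{equation}

Among the points $x\in X$ with $x\ge w/\gamma$, choose one for which
$\prod_ix_i$ is largest. Then $y\le\gamma^{2p+1}x$. Let $z\in X$ satisfy
$z\ge x/\gamma$, so that $z-w\in W$ by (\ref{inW}). The space $W$ has a
basis consisting of at most $p$ vectors of $\Lambda$, each of absolute
value at most $\gamma^{2p}w$. Put $D=(4p\gamma^{2p})^p$, and apply
Dirichlet's simultaneous approximation theorem to the coordinates of
$(z-w)/(2D)$ in this basis. We obtain an integer $1\le l\le D$ and a
vector $g\in\Lambda$ such that
$$|\lambda(z-w)-g|\ \le\ w/4,\qquad\hbox{where }\ \lambda=l/(2D)\le 1/2 .$$
Hence $w+g\ge w/4+z/(2D)$. In particular $w+g$ was a candidate for $x$,
and so $\prod_iz_i\le(2D)^p\prod_ix_i$. Together with $z\ge x/\gamma$,
this gives $z\le\gamma^{p-1}(2D)^px$.
\end{proof}

For distinct $u,u'\in V$ let $Y(u,u')$ be the set of positive vectors in
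$\bigcup_{k=1}^\kappa(u_k+\Lambda)$. Let $\Lambda^+\subset\zz^{p+2}$ be
the lattice of rank $m+1$ generated by $\Lambda\times\{(0,0)\}$ and
$(u-u',1,-1)$. The positive vectors in $(u,0,\kappa+1)+\Lambda^+$ form
the finite set
$$X(u,u')\ =\ \{(y,k,\kappa+1-k)\ :\ 1\le k\le\kappa,\ \
y\in u_k+\Lambda\hbox{ positive}\},$$
which projects onto $Y(u,u')$. This set meets at most $2^{m+1}$ cosets of
$2\Lambda^+$. It contains the midpoint of any two of its points that lie
in the same such coset.

\begin{lemma}\label{pair}
There is a constant $C\ge1$, depending only on $p$, such that for all
distinct $u,u'\in V$ some point $x=x(u,u')$ of $Y(u,u')$ has the
following properties.
\begin{itemize}
\item[\rm(i)] Every $z\in Y(u,u')$ with $z\ge x/4$ satisfies $z\le Cx$.
\item[\rm(ii)] Each of $u,u'$ is congruent modulo $\frac1{\kappa!}\Lambda$
to a real vector of absolute value at most $Cx$.
\end{itemize}
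\end{lemma}

\begin{proof}
By (b) we can choose a point $(y^{(k)},k,\kappa+1-k)$ of $X(u,u')$ for
each $k$. Since $\kappa>2^{m+1}$, two of these points, with indices
$k\ne l$, agree modulo $2\Lambda^+$. Apply Lemma \ref{dominate} in
dimension $p+2$ to their midpoint, with $\gamma=4\kappa$. Let $C'$ be the
constant of that lemma, and let $x$ consist of the first $p$ coordinates
of the resulting point. The last two coordinates of all points of
$X(u,u')$ lie in $[1,\kappa]$, so (i) holds for any $C\ge C'$. We also
have $y^{(k)},y^{(l)}\le2C'x$, and modulo $\Lambda$,
$$(k-l)\,u\equiv k\,y^{(l)}-l\,y^{(k)},\qquad
(k-l)\,u'\equiv(k+1)\,y^{(l)}-(l+1)\,y^{(k)} .$$
Dividing by $k-l$ gives (ii) for any $C\ge2(\kappa+1)C'$.
\end{proof}

\noindent
{\sl Proof of Theorem \ref{count}:}
Fix $C$ and the points $x(u,u')$ as in Lemma \ref{pair}, and put
$\rho=3(C+1)$. A \emph{scale} is a vector $t\in\zz^p$ with
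$-p\le t_i\le\log_\rho\Omega$ whose coordinates are all congruent modulo
$p+1$. Their common residue is the \emph{color} of $t$. There are
$O((\log\Omega)^p)$ scales. Write
$\rho^t=(\rho^{t_1},\ldots,\rho^{t_p})$ and
$$B_t\ =\ \{x\in\rr^p:\ \rho^t\le x\le\rho^p\rho^t\}.$$
These boxes cover $[1,\Omega]^p$. Indeed, given $x$, put
$f_i=\lfloor\log_\rho x_i\rfloor$ and choose a residue modulo $p+1$ that
differs from those of $f_1+1,\ldots,f_p+1$. The largest integer
$t_i\le f_i$ with this residue satisfies $f_i+1\le t_i+p$.

Call $u\in V$ \emph{visible} at the scale $t$ if $u=g+a$ with
$g\in\frac1{\kappa!}\Lambda$ and $|a|\le C\rho^p\rho^t$. Fix one such
decomposition for each visible point. Cut the range of $a$ into $O(1)$
cells whose $i$-th side has length at most $\eta\rho^{t_i}$, where
$\eta=1/(20\kappa+10)$. The \emph{type} of $u$ at $t$ consists of the
class of $g$ modulo $\Lambda$ and the cell of $a$. There are $O(1)$ types
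at each scale. Two points of the same type differ modulo $\Lambda$ by a
vector of absolute value at most $\eta\rho^t$.

Define a zero-one matrix $\chi_t$ on $V\times V$ as follows. We set
$\chi_t(u,u')=1$ if there are distinct $\tilde u,\tilde u'\in V$ such
that $x(\tilde u,\tilde u')\in B_t$, all four points are visible at $t$,
and $u,u'$ have the same types as $\tilde u,\tilde u'$ respectively. A
nonzero row of $\chi_t$ is determined by a type. Therefore the matrix
$\chi=\sum_t\chi_t$ has rank $O((\log\Omega)^p)$. We claim that, with
$J=(p+1)2^{m+1}$,
\begin{equation}\label{values}
\chi(u,u)=0\qquad\hbox{and}\qquad 1\le\chi(u,u')\le J\quad\hbox{for }u\ne u'.
\end{equation}

For $u\ne u'$ choose $t$ with $x(u,u')\in B_t$. Both points are visible at
$t$ by Lemma \ref{pair}(ii), so $\chi_t(u,u')=1$. This proves the lower
bound in (\ref{values}).

Now let $u,u',t$ be arbitrary with $\chi_t(u,u')=1$, and put
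$\tilde x=x(\tilde u,\tilde u')$. For $1\le k\le\kappa$ the coset
$u_k+\Lambda$ is a translate of $\tilde u_k+\Lambda$ by a vector of
absolute value at most $(2\kappa+1)\eta\rho^t\le\tilde x/10$. Hence one
of the cosets $u_k+\Lambda$ contains a point
$x^{[t]}\ge\frac9{10}\tilde x$. By (a) this is impossible if $u=u'$, so
the diagonal of $\chi$ vanishes. If $z\in Y(u,u')$ and $z\ge x^{[t]}/2$,
then translating $z$ back gives a point of $Y(\tilde u,\tilde u')$ that
is at least $(\frac9{20}-\frac1{10})\tilde x\ge\tilde x/4$. Lemma
\ref{pair}(i) then yields
\begin{equation}\label{zbound}
z\ \le\ (C+1)\,\tilde x\ \le\ (C+1)\,\rho^p\rho^t .
\end{equation}

Suppose that $\chi(u,u')>J$. Lift each of the points $x^{[t]}$ to
$X(u,u')$. There are two different scales $t,t'$ of the same color whose
lifts agree modulo $2\Lambda^+$. After exchanging them if necessary, we
have $t_i'\ge t_i+p+1$ for some $i$. The point $z=(x^{[t]}+x^{[t']})/2$
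lies in $Y(u,u')$, and (\ref{zbound}) gives
$$\tfrac9{20}\,\rho^{t_i+p+1}\ \le\ z_i\ \le\ (C+1)\,\rho^{t_i+p}.$$
This contradicts the choice of $\rho$, and (\ref{values}) is proved.

By (\ref{values}), the matrix with entries
$\prod_{j=1}^J(1-\chi(u,u')/j)$ is the identity. Rank is
submultiplicative under entrywise products, so
$|V|\le(1+\operatorname{rank}\chi)^J$. \hfill$\Box$

\medskip

To apply this to the gap fan we use the reflection argument of Hayes and
Larman \cite{HL} and two standard bounds. First, every optimal solution
of (\ref{ip}) is within $\ell_\infty$-distance $n\Delta$ of an optimal
solution of its relaxation \cite[Theorem 17.2]{Sch}. Second, the vectors
in any reduced Gr\"obner basis of the toric ideal of $A$ have entries of
absolute value at most $\Delta^{O(1)}$ \cite[Theorem 4.7]{St}.

\medskip

\noindent
{\sl Proof of Theorem \ref{upper}:}
Fix a maximal Gr\"obner cone $\KK$. Let $\OO\subset\nn^n$ be the set of
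points that are optimal in their fibers for the costs in the interior of
$\KK$. It is an order ideal, and for all $c\in\KK$ we have
\begin{equation}\label{gapmax}
\gap_A(c)\ =\ \max\{c\cdot(u-v):\ u\in\OO,\ v\in\rr^n_{\ge0},\ Av=Au\}.
\end{equation}
The maximum is attained at a pair with $\|u-v\|_\infty\le n\Delta$.
Subtracting $\max(0,u_i-n\Delta)$ from both $u_i$ and $v_i$, for each
$i$, we may assume $u\in[0,n\Delta]^n$. We may then replace $v$ by an
optimal vertex of the relaxation. By Cramer's rule, the nonzero
coordinates of $(u,v)$ now lie between $1/\Delta$ and $\Delta^{O(1)}$.

For each maximal cone of the gap fan inside $\KK$, choose an interior
point $c$ and such a pair $(u,v)$. The linear form given by $u-v$ is at
most $\gap_A$ on $\KK$ and equals it at $c$, so it equals $\gap_A$ on the
whole cone. If $(u',v')$ is the pair of a different cone, it follows that
\begin{equation}\label{strict}
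c\cdot(u'-v')\ <\ c\cdot(u-v)\ =\ \gap_A(c).
\end{equation}

Let $\theta=1+1/\kappa$. Put two pairs in the same class if, in each of
the $2n$ coordinates, they are both zero or both lie in the same interval
$[\theta^j,\theta^{j+1})$ with $j\in\zz$. There are
$O((\log\Delta)^{2n})$ classes. For two different pairs in one class and
$1\le k\le\kappa$, the vectors $u_k$ and $v_k=v+k(v-v')$ are nonnegative,
and $Au_k=Av_k$. By (\ref{strict}) we have $c\cdot(u_k-v_k)>\gap_A(c)$.
Thus $u_k\notin\OO$ by (\ref{gapmax}), and in particular $u\ne u'$.

The interior of $\KK$ is defined by the inequalities $c\cdot g>0$, where
$g$ runs over a reduced Gr\"obner basis. Cramer's rule, applied to the
system $c\cdot g\ge1$, gives an integer interior point $c^\circ$ with
$\|c^\circ\|_\infty\le\Delta^{O(1)}$. Put
$$\Lambda=\{(g,-c^\circ\cdot g):g\in\LL\}\subset\zz^{n+1},\qquad
\bar u=(u+\mathbf 1,\,0),$$
where $\mathbf 1=(1,\ldots,1)$. A point $u\in\nn^n$ lies outside $\OO$ if
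and only if $\bar u+\Lambda$ contains a positive vector. The map
$u\mapsto\bar u$ is affine, and the points in the fibers through the
$u_k$ have coordinates at most $\Delta^{O(1)}$. So the points $\bar u$
coming from one class satisfy the hypotheses of Theorem \ref{count}, with
$p=n+1$ and $\Omega=\Delta^{O(1)}$. Summing over the classes, we obtain
the exponent $2n+(n+1)(n+2)2^{m+1}\le(n+2)^22^{m+1}$. \hfill$\Box$

\section{Gap function as a support function}

From now on all implied constants are absolute. Fix integers $k\ge1$ and
$2\le T\le P$, put $K=2^k$, and let $S$ be a subset of $(\zz/P\zz)^3$
that contains $0$. Let $Y$ be the set of integer points $(y_1,y_2)$ with
$1\le y_1<T$ and $0\le y_2<P$ such that $(y_1,y_2,1)$ is, modulo $P$, a
sum of $K$ elements of $S$. Repeated summands are allowed.

\begin{thm}\label{realize}
Suppose that $Y$ is nonempty and that no two of its points differ by
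$(1,0)$. Then there is a knapsack $A$ with $4k+O(1)$ entries and
$\log\Delta=O(kK|S|\log(KP))$ that has the following property. For every
$\lambda_1>3$ there is an affine map $c$ from $[3,\lambda_1]$ into one
maximal Gr\"obner cone of $A$ such that
$$\gap_A(c(\lambda))\ =\ {\rm const}\ +\ \max_{y\in Y}\,(\lambda y_1-y_2).$$
\end{thm}

The right-hand side of the knapsack will encode a point of the plane
together with a list of $K$ summands. A cheap solution will exist exactly
when the list is faulty, so the valid lists will produce the gap.

The first ingredient stores $S$ in a single fraction. The idea of
prescribing the residues of the convergents of a continued fraction is
due to Nguyen and Pak \cite{NP}. Given integers $0\le a<Q$, call an
integer $w\ge1$ a \emph{record} if $(aw\bmod Q)<(aw'\bmod Q)$ for all
$1\le w'<w$.

\begin{lemma}\label{records}
Let $o_1=1,o_2,\ldots,o_s$ be integers prime to $R\ge2$. There are
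integers $0\le a<Q\le(R+1)^s$ with exactly $s$ records
$w_1<\cdots<w_s=Q$, and these satisfy $w_j\equiv o_j\pmod R$.
\end{lemma}

\begin{proof}
Put $e_0=(0,-1)$, $e_1=(1,0)$ and $e_{j+1}=g_je_j-e_{j-1}$, and let $w_j$
be the first coordinate of $e_j$. Since $w_j\equiv o_j$ is a unit modulo
$R$, we can choose $g_j\in\{2,\ldots,R+1\}$ so that
$w_{j+1}\equiv o_{j+1}$. The $w_j$ increase strictly, $w_s\le(R+1)^s$,
and $\det(e_j,e_{j+1})=1$. Define $(Q,a)=e_s$, and let $r_j$ be the value
at $e_j$ of the linear form $(w,y)\mapsto aw-Qy$. Then $r_s=0$,
$r_{s-1}=1$ and $r_0=Q$. The recurrence shows that $r_0>r_1>\cdots>r_s$.
Hence $a=r_1$ lies in $[0,Q)$, and $r_j=(aw_j\bmod Q)$ for $j\ge1$.

Let $1\le j<s$ and $1\le w<w_{j+1}$. Write
$(w,\lfloor aw/Q\rfloor)=\mu e_j+\mu'e_{j+1}$ with $\mu,\mu'\in\zz$. Then
$$w=\mu w_j+\mu'w_{j+1},\qquad (aw\bmod Q)=\mu r_j+\mu'r_{j+1}.$$
If $\mu\le0$, then $0<w<w_{j+1}$ forces $1\le\mu'\le-\mu$, which makes
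the second expression negative. So $\mu\ge1$, and now $0<w<w_{j+1}$
forces $0\le-\mu'\le\mu-1$. Therefore $(aw\bmod Q)\ge r_j$. This shows
that $w_{j+1}$ is a record and that no record lies strictly between $w_j$
and $w_{j+1}$. Finally, $w_1=1$ is a record, and no record exceeds $w_s$
because $r_s=0$.
\end{proof}

\begin{ex}
For $R=8$ and the list $1,5,3$ we get $e_2=(5,1)$ and $e_3=(19,4)$. The
records of $(4w\bmod19)$ are $1,5,19$, and they reduce to $1,5,3$ modulo
$8$. \qed
\end{ex}

Represent the elements of $S$ by vectors $\sigma\in\{0,\ldots,P-1\}^3$.
Put $D=KP$, and let $R$ be the power of two with $2D^3\le R<4D^3$. Apply
Lemma \ref{records} to the $|S|$ odd numbers
$1+2(\sigma_1+D\sigma_2+D^2\sigma_3)$, beginning with $\sigma=0$. The
records are then in bijection with $S$. Put
$$B=RQ+1,\qquad Z=B^K,\qquad\hbox{so that}\quad \log Z=O(K|S|\log(KP)).$$
For $w\in\nn$ define $\tau(w)\in\nn^3$ by
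$$\lfloor(w\bmod R)/2\rfloor=\tau_1+D\tau_2+D^2\tau_3,\qquad
\tau_1,\tau_2<D .$$
Call a triple $(y_1,y_2,y_3)\in\{0,\ldots,Z-1\}^3$ \emph{valid} if
\begin{itemize}
\item[(1)] $1\le y_1<T$, $\ y_2<P$, and
$\tau(y_3)\equiv(y_1,y_2,1)\pmod P$;
\item[(2)] $\delta+1$ is a record for each of the $K$ digits $\delta$ of
$y_3$ in base $B$.
\end{itemize}
Condition (2) says that the digits of $y_3$ list $K$ elements of $S$, and
every such list occurs since $Q<B$. As $B\equiv1\pmod R$, the number
$y_3$ is congruent modulo $R$ to its digit sum. By the choice of $D$ and
$R$, the vector $\tau(y_3)$ is then the sum of the listed vectors. Hence
\emph{the valid triples project onto $Y$}.

The second ingredient describes the invalid triples by one equation in
$4k+O(1)$ variables. Selecting one of $2^k$ digits with $O(k)$ integer
variables, and then aggregating the equations, is a technique used by
Jansen, Ohnesorge and Pirotton \cite{JOP} for bin packing.

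\begin{lemma}\label{equation}
There are positive integers $\alpha_1,\ldots,\alpha_r,\beta$, all at most
$Z^{O(k)}$, with $r=4k+O(1)$ and $\beta\le2Z\alpha_2$, such that
$$\{(x_1,x_2,x_3):\ x\in\nn^r,\ \alpha\cdot x=\beta\}$$
is the set of invalid triples in $\{0,\ldots,Z-1\}^3$.
\end{lemma}

\begin{proof}
We first write down a system of equations in nonnegative integer
variables. Put $U=Z^2$. For $l=1,\ldots,k$ take four variables subject to
$$U(u_l+s_l)+(U+1)(u_l'+s_l')\ =\ U(U+1).$$
This equation forces $u_l=0$ or $u_l'=0$. In either case the other of
these two variables can take any value up to $U$. Add the equations
\begin{align*}
u_1+u_1'&=x_3,\\
u_{l+1}+u_{l+1}'&=u_l+B^{2^{l-1}}u_l'\qquad(1\le l<k),\\
z&=u_k+B^{2^{k-1}}u_k' .
\end{align*}
For given $x_3<Z$, the possible values of $z$ are exactly the numbers
$B^jx_3$ with $0\le j<K$. So $\delta=(\lfloor z/B^{K-1}\rfloor\bmod B)$
ranges over the $K$ digits of $x_3$.

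It remains to require that $x_1,x_2,x_3<Z$, and that either (1) fails for
$(x_1,x_2,x_3)$ or
$$(aw'\bmod Q)\ \le\ (a(\delta+1)\bmod Q)\quad\hbox{for some }\
1\le w'\le\delta .$$
Introduce variables for $w'$ and for the quotients and remainders of the
$O(1)$ divisions by constants that occur here. The requirement becomes a
disjunction of $O(1)$ systems of $O(1)$ linear inequalities in $O(1)$
variables. All coefficients are bounded by $Z^{O(1)}$, and we may impose
an upper bound $Z^{O(1)}$ on all these variables. Give each system a new
variable $\varepsilon$, require the new variables to sum to one, and
relax the inequalities of each system by $(1-\varepsilon)$ times a
sufficiently large fixed power of $Z$. Finally, add slack variables.

We now have a system $Ex=f$ of $t=O(k)$ equations in $4k+O(1)$ variables
whose solutions project onto the invalid triples. Choose an integer
$3\le\Theta\le Z^{O(1)}$ that exceeds the coordinate sum of every
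solution and the absolute values of all entries of $E$ and $f$. With one
more slack variable we may impose
$$\ell(x)\ :=\ \Theta x_2+\sum_{i\ne2}x_i\ =\ \Theta Z .$$
Put $H=\Theta(\Theta Z+2)+1$, and let $\alpha\cdot x=\beta$ be the
equation
\begin{equation}\label{aggregate}
H^t\,(\ell(x)-\Theta Z)\ +\ \sum_{i=1}^tH^{i-1}(Ex-f)_i\ =\ 0 .
\end{equation}
Let $x\ge0$ be an integer solution and put $\omega=|\ell(x)-\Theta Z|$.
Then $|(Ex-f)_i|\le\Theta(\Theta Z+\omega+1)$. If $\omega\ge1$, this is
at most $(H-1)\omega$, so the sum in (\ref{aggregate}) has absolute value
less than $H^t\omega$, which is impossible. Hence $\omega=0$ and
$|(Ex-f)_i|<H$. Reducing modulo $H$ repeatedly gives $Ex=f$. Thus
(\ref{aggregate}) has the same solutions as the full system.

Each $\alpha_i$ differs by less than $H^t$ from $H^t$ times the $i$-th
coefficient of $\ell$, and $\beta$ differs by less than $H^t$ from
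$H^t\Theta Z$. So these numbers are positive and at most $Z^{O(k)}$, and
$\beta/\alpha_2\le(\Theta Z+1)/(\Theta-1)\le2Z$.
\end{proof}

\noindent
{\sl Proof of Theorem \ref{realize}:}
Take $\alpha,\beta$ from Lemma \ref{equation}, and put $q=(\beta+1)Z^3$
and $W=2\beta+Z^3$. Our variables are $x_1,\ldots,x_r$ and
$\xi_0,\xi_1,\xi_2$. Consider the linear forms
$$h=\alpha\cdot x+\xi_1,\qquad \zeta=x_1+Zx_2+Z^2x_3+\xi_2,\qquad
\varphi=Wh+2\xi_1+\xi_2 .$$
Let $A$ be the vector of coefficients of
\begin{equation}\label{coins}
q\,\xi_0\ +\ h\ +\ (\beta+1)\,\zeta\ +\ qW\varphi .
\end{equation}
It has $r+3$ positive entries, and $\log\Delta=O(k\log Z)$ as required.

We begin by minimizing $\varphi$ in a residue class. Let
$b\equiv h_0+(\beta+1)\zeta_0\pmod q$ with $0\le h_0\le\beta$ and
$0\le\zeta_0<Z^3$. Let $\varphi^*(b)$ be the minimum of $\varphi$ over
all $(x,\xi_1,\xi_2)\in\nn^{r+2}$ with
$h+(\beta+1)\zeta\equiv b\pmod q$. We call the points that attain it
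\emph{minimizers}. Every point in the class has
$h\equiv h_0\pmod{\beta+1}$, and the point $(0,h_0,\zeta_0)$ has
$\varphi<W(h_0+1)$. Hence every minimizer satisfies
\begin{equation}\label{minimizer}
h=h_0,\qquad \zeta\equiv\zeta_0\pmod{Z^3},\qquad \xi_2<W,\qquad
x_2\le\beta/\alpha_2\le2Z .
\end{equation}
It also satisfies $\zeta<3Z^2\beta+W\le Z^3W$, and so
$h+(\beta+1)\zeta<qW$. With $\xi_0=0$, the form (\ref{coins}) is
therefore smaller at a minimizer than at any non-minimizer of the same
class. Consequently, \emph{if $b$ is feasible, then some minimizer
extends to a point in the fiber of $b$}.

Next we locate the largest values of $\varphi^*$. If $h_0<\beta$, then
$\varphi^*(b)<W\beta$. Let $h_0=\beta$, and write
$\zeta_0=y_1+Zy_2+Z^2y_3$ in base $Z$. The value $W\beta$ requires
$\xi_1=\xi_2=0$, so by Lemma \ref{equation} it is attained exactly when
$(y_1,y_2,y_3)$ is invalid. If this triple is valid, then $y_1\ge1$, and
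$(y_1-1,y_2,y_3)$ is invalid by the hypothesis on $Y$. In that case
$\varphi^*(b)=W\beta+1$, and every minimizer satisfies
\begin{equation}\label{winner}
\xi_1=0,\qquad\xi_2=1,\qquad(x_1,x_2,x_3)=(y_1-1,y_2,y_3).
\end{equation}

Now put $G=(\lambda_1+1)(W\beta+1)+2$, and let $c(\lambda)$ be the vector
of coefficients of
$$G\varphi\ +\ \lambda\,(x_1+\xi_2)\ -\ x_2,\qquad 3\le\lambda\le\lambda_1 .$$
On the nonnegative orthant this cost lies between $(G-1)\varphi$ and
$(G+\lambda_1)\varphi$. The variable $\xi_0$ has cost zero, so every
linear relaxation has value zero. By the choice of $G$,
\begin{equation}\label{levels}
(G+\lambda_1)\,j\ <\ (G-1)(j+1)\qquad\hbox{for }\ 0\le j\le W\beta+1 .
\end{equation}
Hence all optimal solutions of (\ref{ip}) come from minimizers. By
(\ref{minimizer}), the values of $x_1+\xi_2$ at two minimizers of one
class differ by a multiple of $Z$, and their values of $x_2$ differ by at
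most $2Z$. The sign of their difference in cost is therefore the same for
all $\lambda\ge3$. Thus the optimal solutions in every fiber are
independent of $\lambda$. This means that the segment
$c([3,\lambda_1])$ lies in one cone of the Gr\"obner fan, and hence in
one closed maximal cone.

Every residue class modulo $q$ contains a feasible $b$. By
(\ref{levels}), the largest optimal value occurs when
$\varphi^*(b)=W\beta+1$, that is, at a valid triple. By (\ref{winner}),
the optimal value there is $G(W\beta+1)+\lambda y_1-y_2$. Since the valid
triples project onto $Y$, the theorem follows. \hfill$\Box$

\section{Gr\"obner cones with many pieces}

The Chinese remainder theorem lets us assemble a long arc of a parabola
from a small set $S$.

\medskip

\noindent
{\sl Proof of Theorem \ref{lower}:}
If $N_0$ is large enough, the interval $[N,2N]$ contains at least
$\sqrt N\ge K$ primes. Choose distinct primes $p_1,\ldots,p_K$ in it, and
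put $P=p_1\cdots p_K$ and $T=\lceil\sqrt P\,\rceil$. Let
$\epsilon_i\in\zz/P\zz$ be congruent to $1$ modulo $p_i$ and to $0$
modulo the other primes. Take
$$S\ =\ \{0\}\ \cup\ \{\epsilon_i\cdot(j,j^2,1):\ 1\le i\le K,\ \ 0\le j<p_i\}.$$
A sum of $K$ elements of $S$ has third coordinate $1$ only if it uses
every index $i$, and then it uses each index exactly once. The sums of
this kind are precisely the vectors $(j,j^2,1)$ with $j\in\zz/P\zz$.
Since $j^2<P$ for $1\le j<T$, we obtain
$$Y\ =\ \{(j,j^2):\ 1\le j<T\}.$$
This set satisfies the hypotheses of Theorem \ref{realize}. We have
$|S|=O(KN)$ and $\log(KP)=O(K\log N)$, so $\log\Delta=O(K^4N\log N)$.

Take $\lambda_1=2T$. For $2j-1<\lambda<2j+1$, the maximum of
$\lambda y_1-y_2$ over $Y$ is attained only at $(j,j^2)$. Hence $\gap_A$
has the $T-2$ different slopes $2,\ldots,T-1$ along a segment in one
maximal Gr\"obner cone. On that cone $\gap_A$ is a maximum of at most
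$\nu(A)$ linear forms. Therefore $\nu(A)\ge T-2\ge N^{K/2}-2$.
\hfill$\Box$

\medskip

\noindent
{\sl Proof of Theorem \ref{universal}:}
Write $f(\lambda)=\max_j(a_j\lambda-b_j)$. Choose a positive integer $M$
such that all $Ma_j$ and $Mb_j$ are even integers. Translate the points
$(Ma_j,\,Mb_j+3Ma_j)$ by a common integer vector so that their
coordinates become positive, and call the resulting set $Y'$. No two of
its points differ by $(1,0)$. The function
$\max_{y\in Y'}((\lambda+3)y_1-y_2)$ differs from $Mf(\lambda)$ by an
affine function.

Let $k=1$, let $T=P$ exceed all coordinates occurring in $Y'$, and put
$S=\{0\}\cup(Y'\times\{1\})$. Then $Y=Y'$. Apply Theorem \ref{realize}
with $\lambda_1=4$. Since $\gap_A$ is positively homogeneous, the map
$\lambda\mapsto c(\lambda+3)/M$ has the required property. \hfill$\Box$

\begin{rmk}
Taking $N=K^2$ in Theorem \ref{lower}, with $K$ large, gives knapsacks
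with $O(\log K)$ entries of $O(K^7)$ bits each and $\nu(A)\ge K^K-2$. So
no polynomial bound survives once the number of variables is logarithmic
in the bit size. We have not determined the base of the exponential
growth of $e(n)$; our bounds place it between $2^{1/4}$ and $2$.
\end{rmk}

\end{document}
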